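# Exact Linear Programs for Fair Rankings with a Log-Concave Cascade Exposure Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When exposure depends only on rank, the Birkhoff–von Neumann theorem turns fair ranking into a small linear program, to which any linear fairness requirement can be added. In cascade models such as the Dynamic Bayesian Network (DBN), exposure also depends on the items ranked above, and bistochastic matrices no longer suffice. The geometric method of Kletti, Renders and Loiseau (SIGIR'22) handles complete DBN rankings. It rests on a conservation law that fails once the list is cut off or the user's patience varies with rank.

We give a replacement for the Birkhoff–von Neumann theorem. For a cascade model with log-concave attention over ranks, the expected exposures of random lists of at most $k$ out of $n$ items are described exactly by an explicit linear system of size $O(n^2k)$. For DBN pages of exactly $k$ items, with continuation probabilities in $(0,1)$, size $O(n^2)$ suffices. In both cases, Pareto-optimal policies for individual, group or cross-query fairness are solutions of small convex programs. Some assumption on attention is necessary: for certain decreasing profiles that are not log-concave, every exact linear description has $2^{\Omega(n/\log n)}$ inequalities.

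## 1 Introduction

A ranking system divides its users' attention among item producers. By varying the ranking across repetitions of a query, it can make this division fair at some cost in utility. To find the best trade-off, one must know which vectors of expected exposure can be achieved.

For a Position Based Model (PBM) the answer is classical. The achievable vectors are the linear images of bistochastic matrices. Singh and Joachims [17] used this to write fair ranking as a linear program (LP). Their approach is modular, because the feasible set is described once and each notion of fairness only adds constraints.

In the DBN model [5], a user who is satisfied by an item stops reading. Kletti, Renders and Loiseau [13] pointed out that rank marginals then fail to determine exposure, and concluded that LP approaches of this kind do not apply. They worked directly with the polytope of achievable exposures, the *DBN-expohedron*. Their method treats one query, individual fairness, complete rankings and a constant abandonment rate. The last two conditions confine the polytope to a hyperplane, and their description of its faces is derived from that fact.

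We ask when cascade exposure admits a small exact LP in *any* set of variables. Our contributions are the following.

**(1)** For every log-concave attention profile, we give an exact linear description of size $O(n^2k)$ of the exposures achievable with lists of at most $k$ items (Theorem 1). This covers the DBN with any cutoff, and all users whose abandonment rate is nondecreasing in rank. The same system is exact for every PBM.

**(2)** For the DBN with continuation probabilities in $(0,1)$, we describe pages of exactly $k$ items with size $O(n^2)$ (Theorem 2). This is the order of the bistochastic LP for complete rankings.

**(3)** We construct attention profiles, not log-concave, for which every exact linear description has size $2^{\Omega(n/\log n)}$ (Theorem 3). The bound is unconditional.

**(4)** Under the assumptions of (1) or (2), we obtain Pareto-optimal policies for any convex measure of unfairness in the expected exposures, including measures over groups and over several queries (Section 5).

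## 2 Related Work

*Bistochastic matrices and expohedra.* For a PBM, the LP of [17] has a faster geometric alternative [12], which has also been studied for groups [15]. Usunier, Do and Dohmatob [18] treat general concave objectives online in a PBM and leave cascade models open. The polytope of complete DBN rankings studied in [13] also arises in sequential testing [14, 8].

*Auctions.* The closest earlier result is due to Alaei et al. [1]. They describe Border's polytope [2] of single-item auctions by a quadratic-size LP, in which bidders are visited one at a time and may take a token from its holder. After a rescaling of coordinates, this already gives an $O(n^2)$ description for complete DBN rankings. We borrow the idea of adding items one at a time, and constraints (9) below adapt their token constraints. Their setting has a polymatroid structure, which is lost under a cutoff or a varying abandonment rate. We compensate by adding the items in order of relevance.

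*Optimizing a single list.* Our exposure model is the cascade model with position-dependent multipliers of Kempe and Mahdian [11]. They solve the truncated DBN by dynamic programming. For log-concave attention, Chen, Li and Yang [6] give a $1/e$-approximation, and for arbitrary attention Brubach et al. [4] give a $1/2$-approximation. Distributions over truncated lists are usually handled by an LP with one variable per list, solved by the ellipsoid method [3, 4]. Our proof yields an exact recursion for the best single list under log-concave attention, but our subject is the polyhedral statement.

*Extended formulations.* An efficient optimization algorithm does not imply a small LP, as the matching polytope shows [16]. Our lower bound uses the theorem of Yannakakis [19] and the bound of Göös, Jain and Watson [9] for stable set polytopes.

## 3 Model

*Setting.* A query comes with items $[n]=\{1,\dots,n\}$, known relevances $\rho\in[0,1]^n$ and a satisfaction probability $\kappa\in[0,1]$. Item $j$ leaves the user unsatisfied with probability $s_j=1-\kappa\rho_j$. We number the items by increasing relevance, so that
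$$s_1\ge s_2\ge\dots\ge s_n .$$

*Lists.* Fix $1\le k\le n$. A *list* is a sequence $\sigma$ of at most $k$ distinct items. A *page* is a list of exactly $k$ items. A *policy* is a distribution over lists.

*Exposure model.* An *attention profile* is a sequence $1=\lambda_1\ge\dots\ge\lambda_k>0$, with $\lambda_l=0$ for $l>k$. The item at rank $l$ has exposure
$$\mathcal E_{\sigma(l)}(\sigma)=\lambda_l\prod_{t<l}s_{\sigma(t)},\tag{1}$$
and unlisted items have exposure $0$. The profile is *log-concave* if $\gamma_l=\lambda_{l+1}/\lambda_l$ is nonincreasing for $l\le k$. The DBN is the case $\lambda_l=\gamma^{l-1}$ for $l\le k$. The PBM is the case $\kappa=0$. Other click models are discussed in Appendix B.

*Utility and unfairness.* A policy with expected exposure vector $x$ has utility $\rho^\top x$, as in [13]. Its unfairness is $\mathrm F(x)$ for a convex function $\mathrm F$. Examples are the distance $\|x-\mathcal E^*\|_2$ to a target, used in [13], and the same distance computed on group totals.

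*Optimization problem.* We seek the policies that are Pareto-optimal for maximizing utility and minimizing unfairness.

## 4 The cascade expohedron

*Definition.* Let
$$\Pi=\operatorname{Conv}\{\mathcal E(\sigma):\sigma\text{ a list}\},\qquad \Pi^{=}=\operatorname{Conv}\{\mathcal E(\sigma):\sigma\text{ a page}\}.$$
The DBN-expohedron of [13] is $\Pi^=$ for the DBN with $k=n$. A *formulation* of a polytope is a system of linear equations and inequalities, possibly with auxiliary variables, whose solutions project exactly onto the polytope.

**Proposition 1.** *For every attention profile, $\Pi=\{x\ge0: x\le x'\text{ for some }x'\in\Pi^=\}$.*

The proof is in Appendix A.1. In particular, the two polytopes can meet the same minimum-exposure requirements.

*The insertion LP.* Imagine building a ranking by inserting items $1,2,\dots,n$ in turn. The variable $y^m_{jl}$, for $j\le m\le n$ and $l\in[k]$, stands for the probability that $j$ has rank $l$ after step $m$ and that no item above it satisfies the user. At step $m$, this mass splits into a part $\alpha$ that stays above the new item and a part $\beta$ that is pushed down. Variables of rank $0$ are zero. The constraints are

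$$\alpha^m_{jl}+\beta^m_{jl}=y^{m-1}_{jl},\qquad \alpha^m_{jl},\beta^m_{jl}\ge0\qquad(j<m),\tag{2}$$
$$y^m_{jl}=\alpha^m_{jl}+s_m\beta^m_{j,l-1}\qquad(j<m),\tag{3}$$
$$y^m_{ml}=\mathbf 1\{l=1\}+\sum_{j<m}\big(s_j\alpha^m_{j,l-1}-\alpha^m_{jl}\big),\tag{4}$$
$$0\le x_j\le\sum_{l}\lambda_l\,y^n_{jl}.\tag{5}$$

Equation (4) says that the new item receives the users who reach rank $l$ through old items and do not find an old item there.

**Theorem 1.** *If $\lambda$ is log-concave, then (2)–(5) is a formulation of $\Pi$. It has $O(n^2k)$ variables, constraints and nonzero coefficients. The same holds for every attention profile when all $s_j$ are equal.*

The proof is in Appendix A.2. The difficulty is that the LP decides separately, for each old item and rank, whether the new item goes above it. Such decisions need not be consistent with any ranking. The theorem says that this extra freedom creates no new exposure vectors.

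The proof goes through the dual. Given weights $c\in\mathbb R^n_{\ge0}$, identify item $j$ with the point $(c_j,s_j)$. For $z=(c_z,s_z)\in\mathbb R^2$ and $l\ge1$, set $\phi^n_l(z)=\lambda_lc_z$ and
$$\phi^{m-1}_l(z)=\max\big\{\phi^m_l(z)-\phi^m_l(m)+s_z\phi^m_{l+1}(m),\ \ s_m\phi^m_{l+1}(z)\big\}.\tag{6}$$
The two branches correspond to placing $z$ above or below item $m$.

**Proposition 2.** *Under either assumption of Theorem 1, for every $c\ge0$ some page $\sigma$ satisfies*
$$c^\top\mathcal E(\sigma)=\sum_{m=1}^n\phi^m_1(m).$$

This is the main step, and its proof is in Appendix A.3.

*Full pages.* Upper bounds on exposure are harder to meet when the system must fill all $k$ slots. For the DBN we can describe this case too. Put $q_j=\gamma s_j$ and $p_j=1-q_j$. For a given numbering of the items, take nonnegative variables $f^m_h,g^m_h$ for $0\le h\le k$, and $y^m_j$ for $j\le m$. Set $g^m_{-1}=g^m_k=0$ and impose

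$$f^0_h=\mathbf 1\{h=0\},\qquad f^n_h=0\quad(h<k),\tag{7}$$
$$g^m_h\le f^{m-1}_h,\qquad f^m_h=f^{m-1}_h-g^m_h+q_mg^m_{h-1},\tag{8}$$
$$q_my^{m-1}_j\le y^m_j\le y^{m-1}_j\quad(j<m),\qquad \sum_{j\le m}y^m_j+\sum_hf^m_h=1,\qquad y^n_j=p_jx_j.\tag{9}$$

Constraints (7)–(8) select $k$ items, with $h$ counting those selected so far. Constraints (9) distribute the probability that the user stops. Let $K^\uparrow$ be the set of feasible $x$ when the items are numbered by increasing relevance, and let $K^\downarrow$ be the set for the reverse numbering.

**Theorem 2.** *For the DBN with $0<q_j<1$ for all $j$, we have $\Pi^==K^\uparrow\cap K^\downarrow$. Hence $\Pi^=$, and by Proposition 1 also $\Pi$, has a formulation of size $O(n^2)$.*

The proof is in Appendix A.4.

*Remark.* Both numberings are needed. For $n=2$, $k=1$ and $p_1<p_2$, the set $K^\uparrow$ enforces $x_1+x_2\le1$ and the set $K^\downarrow$ enforces $x_1+x_2\ge1$. Neither enforces equality.

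*General attention profiles.* Log-concavity cannot simply be dropped, whatever variables one uses.

**Theorem 3.** *For infinitely many $n$, there are a strictly decreasing attention profile with $k=n$ and a relevance vector, with $\kappa=1$, such that every formulation of $\Pi$ or of $\Pi^=$ has $2^{\Omega(n/\log n)}$ inequalities.*

The proof is in Appendix A.5.

## 5 Algorithms

In this section $\mathcal P$ denotes either $\Pi$ under the assumptions of Theorem 1, or $\Pi^=$ under those of Theorem 2.

### 5.1 Carathéodory decomposition

**Corollary 1.** *For rational data, one can decide in polynomial time whether $x\in\mathcal P$. If so, one can find in polynomial time a policy with expected exposure $x$ that uses at most $n+1$ lists. When $\mathcal P=\Pi^=$, these lists are pages.*

Indeed, the formulations let us optimize linear functions over $\mathcal P$ in polynomial time. For a rational polytope, this gives polynomial-time membership testing and decomposition into affinely independent vertices [10, Theorems 6.4.9 and 6.5.11]. A list is read off from a vertex by sorting its positive coordinates in decreasing order, with ties broken by decreasing $s_j$.

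### 5.2 Pareto-optimal policies

For an attainable utility level $u$, proceed as follows.

1. Minimize $\mathrm F(x)$ subject to $\rho^\top x\ge u$ and to the formulation of $\mathcal P$.
2. Among the minimizers, take one of largest utility.
3. Decompose it by Corollary 1.

The result is Pareto-optimal, and every Pareto-optimal pair of objective values arises for some $u$. Step 1 is an LP when $\mathrm F$ is an $\ell_1$ or $\ell_\infty$ distance on individual or group exposures. It is a convex quadratic program for the Euclidean distance. In these cases the procedure is exact and takes polynomial time on rational data.

Linear fairness constraints, such as those of [17], can be added directly. For several queries or identified user types, take one copy of the formulation for each, with its own parameters. The objective and constraints may then couple the copies, for instance through a producer's total exposure.

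## 6 Conclusion

Dependence between items does not by itself rule out linear programming for fair ranking. Log-concave attention gives a small exact LP for lists of bounded length, and the DBN has one for full pages. With unrestricted attention, no small exact LP exists in general.

We have not settled the case of $\Pi^=$ for general log-concave profiles. Nor have we settled the logarithmic discount of DCG with $\kappa>0$, which is not log-concave. We compute any desired point of the Pareto front, but give no bound on its number of pieces. Our results are theoretical, and we report no experiments.

## References

[1] S. Alaei, H. Fu, N. Haghpanah, J. Hartline, A. Malekian. Bayesian optimal auctions via multi- to single-agent reduction. EC 2012. arXiv:1203.5099.

[2] K. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.

[3] A. Borodin, C. MacRury. Online bipartite matching in the probe-commit model. arXiv:2303.08908.

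[4] B. Brubach, N. Grammel, W. Ma, A. Srinivasan. Online matching frameworks under stochastic rewards, product ranking, and unknown patience. arXiv:1907.03963.

[5] O. Chapelle, Y. Zhang. A dynamic Bayesian network click model for web search ranking. WWW 2009.

[6] N. Chen, A. Li, S. Yang. Revenue maximization and learning in product ranking. arXiv:2012.03800.

[7] A. Chuklin, I. Markov, M. de Rijke. *Click Models for Web Search*. Morgan & Claypool, 2015.

[8] A. Condon, A. Deshpande, L. Hellerstein, N. Wu. Algorithms for distributional and adversarial pipelined filter ordering problems. *ACM Trans. Algorithms*, 2009.

[9] M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 2018. arXiv:1604.07062.

[10] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1993.

[11] D. Kempe, M. Mahdian. A cascade model for externalities in sponsored search. WINE 2008.

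[12] T. Kletti, J.-M. Renders, P. Loiseau. Introducing the expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. WSDM 2022.

[13] T. Kletti, J.-M. Renders, P. Loiseau. Pareto-optimal fairness-utility amortizations in rankings with a DBN exposure model. SIGIR 2022.

[14] M. Kodialam. The throughput of sequential testing. IPCO 2001.

[15] P. D. Mai et al. Towards efficient Pareto-optimal utility-fairness between groups in repeated rankings. arXiv:2402.14305.

[16] T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 2017.

[17] A. Singh, T. Joachims. Fairness of exposure in rankings. KDD 2018.

[18] N. Usunier, V. Do, E. Dohmatob. Fast online ranking with fairness of exposure. FAccT 2022.

[19] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

## Appendix A: Proofs

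### A.1 Proof of Proposition 1

Extending a list to a page lowers no exposure, so $\Pi$ is contained in the right-hand set.

For $c\in\mathbb R^n$, let $c^+$ be its positive part. The maximum of $c^\top x$ over the right-hand set is $(c^+)^\top\mathcal E(\sigma)$ for some page $\sigma$. Delete from $\sigma$ the items with $c_j<0$. No remaining item loses exposure, so the resulting list reaches this maximum. The two convex sets have the same support function and are therefore equal. ∎

### A.2 Proof of Theorem 1, given Proposition 2

*Every point of $\Pi$ is feasible.* Extend a page to a permutation of $[n]$, and consider its restriction to $[m]$. If $j$ has rank $l\le k$ there, let $y^m_{jl}$ be the product of $s_i$ over the items $i$ above $j$. Let the other $y^m_{jl}$ be zero. Assign $y^{m-1}_{jl}$ to $\alpha^m_{jl}$ if $j$ is above $m$, and to $\beta^m_{jl}$ otherwise.

Then (2)–(4) hold, and the upper bound in (5) is the exposure vector of the page. Convexity and Proposition 1 give the claim.

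*Every feasible $x$ lies in $\Pi$.* Let $c\ge0$ and
$$\Psi_m=\sum_{j\le m}\sum_{l\le k}\phi^m_l(j)\,y^m_{jl},\qquad \Psi_0=0.$$
By (6), $\phi^m_l\equiv0$ for $l>k$. Substituting (3) and (4) gives
$$\Psi_m=\phi^m_1(m)+\sum_{j<m}\sum_{l\le k}\Big(\alpha^m_{jl}\big[\phi^m_l(j)-\phi^m_l(m)+s_j\phi^m_{l+1}(m)\big]+\beta^m_{jl}\,s_m\phi^m_{l+1}(j)\Big).$$
By (2) and (6), this is at most $\phi^m_1(m)+\Psi_{m-1}$. Together with (5) and Proposition 2, we get
$$c^\top x\le\Psi_n\le\sum_m\phi^m_1(m)\le\max_{x'\in\Pi^=}c^\top x'.$$

For arbitrary $c$ we have $c^\top x\le(c^+)^\top x$. By Proposition 1, the maximum of $c^+$ over $\Pi^=$ equals the maximum of $c$ over $\Pi$. So no hyperplane separates $x$ from $\Pi$. ∎

### A.3 Proof of Proposition 2

We build rankings of the most relevant items, one for each possible starting rank. The next item is added by splicing the top of one ranking to the bottom of the next.

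**Reduction.** There are finitely many permutations, and both sides of the identity are continuous in the data. We may therefore assume that all $c_j$ and $s_j$ are positive, and that $\lambda$ is an infinite positive sequence with
$$1>\gamma_1\ge\gamma_2\ge\dots>0 .$$
To obtain such a sequence, put $\gamma_l=0$ for $l\ge k$ and clip all ratios to $[\varepsilon,1-\varepsilon]$. We must then find a permutation of $[n]$ whose value is $\sum_m\phi^m_1(m)$. The case of equal $s_j$ is treated at the end.

**Notation.** Fix $m$. Let $A=\{m+1,\dots,n\}$, $\phi_l=\phi^m_l$ and $Z=(0,\infty)\times[s_m,1]$. We view the points of $Z$ as possible further items. Write $Q(P)=\prod_{i\in P}s_i$, and define
$$I_r(z)=\frac{c_z}{1-\gamma_rs_z},\qquad D_l(w,z)=\phi_l(w)+s_w\phi_{l+1}(z)-\phi_l(z)-s_z\phi_{l+1}(w).$$
The second branch of (6) minus the first is $D_l(m,z)$.

The value of an ordering $\pi$ *started at rank $l$* is
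$$\sum_{t\ge1}\lambda_{l+t-1}\,c_{\pi(t)}\prod_{t'<t}s_{\pi(t')}.$$
A *prefix* of an ordering is the set of its first few items, possibly none or all.

Suppose we have an ordering $\pi_l$ of $A$ for each $l\ge1$. For a prefix $P$ of $\pi_l$, let $T_l(P)$ be the contribution of the items outside $P$ to the value of $\pi_l$ started at rank $l$. If $P$ is a prefix of both $\pi_l$ and $\pi_{l+1}$, define the affine function
$$G_l(P;z)=\lambda_{l+|P|}Q(P)\,c_z+s_zT_{l+1}(P)-T_l(P).$$
The *splice* of $z$ at $P$ lists $P$ in the order of $\pi_l$, then $z$, then $A\setminus P$ in the order of $\pi_{l+1}$. Started at rank $l$, its value exceeds that of $\pi_l$ by exactly $G_l(P;z)$.

**Induction hypothesis.** For $m=n,\dots,1$ we construct orderings $\pi_l$ and, for each $z\in Z$, common prefixes $P_l(z)$ of $\pi_l$ and $\pi_{l+1}$. They satisfy the following for all $l\ge1$.

- **(H0)** Started at rank $l$, the ordering $\pi_l$ has value $\sum_{i>m}\phi^i_l(i)$.
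- **(H1)** $G_l(P_l(z);\cdot)\le\phi_l$ on $\mathbb R^2$, with equality at $z$.
- **(H2)** $P_l(z)\subseteq P_{l+1}(z)$.
- **(H3)** $P_l(z)=\{i\in A:I_r(i)\ge I_r(z)\}$, where $r=l+|P_l(z)|$.

For $m=n$ all sets are empty and the statements hold. Assume them for some $m$.

**Lemma 1.** *Let $w,z\in Z$ with $s_w\le s_z$. Let $P=P_l(z)$ and $r=l+|P|$.*

*(i) If $I_r(w)\ge I_r(z)$, then $P_l(w)\subseteq P$ and $D_l(w,z)\ge0$.*

*(ii) If $I_r(w)<I_r(z)$, then $P_l(w)\supseteq P$ and, when $l\ge2$, $D_{l-1}(w,z)<0$.*

*Proof.* Say that a common prefix $R$ of $\pi_l$ and $\pi_{l+1}$ *supports* a point if $G_l(R;\cdot)\le\phi_l$ with equality at that point. The coefficient of $c_z$ in $G_l(R;z)$ strictly decreases as $R$ grows. We use two monotonicity facts.

- **(M1)** Suppose $R$ and $R'$ support $(c,s)$ and $(c',s)$, with $c>c'$. Then the coefficient for $R$ is at least that for $R'$, so $R\subseteq R'$.
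- **(M2)** For every $t$, the function $D_t(w,z)$ is strictly increasing in $c_w$.

To see (M2), note that the function is continuous and piecewise linear. By (H1), its derivative outside finitely many points is
$$\lambda_{t+|P_t(w)|}Q(P_t(w))-s_z\lambda_{t+1+|P_{t+1}(w)|}Q(P_{t+1}(w)).$$
This is positive by (H2).

Put $\theta=I_r(z)$ and consider the line $z(u)=(\theta(1-\gamma_ru),u)$. Let $s=s_z$, $s'=s_w$ and $z'=z(s')$, so that $z=z(s)$. Case (i) is the case $c_w\ge c_{z'}$. By (M1) and (M2), it suffices to prove:

- **(a)** $P$ supports $z'$, and $P_l(z')\subseteq P$.
- **(b)** $D_l(z',z)\ge0$.
- **(c)** $D_{l-1}(z',z)\le0$ when $l\ge2$.

These are trivial if $s'=s$, so let $0<s'<s$.

For a prefix $R$ of $\pi_t$, put $B_t(R)=\theta\lambda_{t+|R|}Q(R)-T_t(R)$. If $i$ is the next item of $\pi_t$ and $\tau=t+|R|$, then
$$B_t(R\cup\{i\})-B_t(R)=\lambda_\tau Q(R)\big[c_i-\theta(1-\gamma_\tau s_i)\big].$$
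Let $t\in\{l,l+1\}$. If $i\in P$, then $\tau\le r$, so $\gamma_\tau\ge\gamma_r$ and the bracket is nonnegative by (H3). If $i\notin P$, then $\tau\ge r$, so $\gamma_\tau\le\gamma_r$ and the bracket is negative. Hence, for every prefix $R$ of $\pi_t$,
$$B_t(R)\le B_t(P),\quad\text{strictly if }R\supsetneq P\qquad(t=l,\ l+1).\tag{10}$$

Next, for any $t$ and any common prefix $R$ of $\pi_t$ and $\pi_{t+1}$, the definitions give
$$G_t(R;z(u))=B_t(R)-uB_{t+1}(R)+u\,\theta\lambda_{t+|R|}Q(R)\,(\gamma_{t+|R|}-\gamma_r).\tag{11}$$

*Proof of (a).* Let $R=P_l(z')$ and consider the affine function $u\mapsto G_l(R;z(u))-G_l(P;z(u))$. It is nonpositive at $u=0$ by (10) and (11). By (H1), it is nonpositive at $s$ and nonnegative at $s'$. Since $0<s'<s$, it vanishes identically.

Thus $P$ supports $z'$. Also $B_l(R)=B_l(P)$, so $R\subseteq P$ by (10). Moreover, (11) gives
$$\phi_l(z(u))=B_l(P)-uB_{l+1}(P)\qquad\text{for }u\in\{s',s\}.\tag{12}$$

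*Proof of (b).* Let $R=P_{l+1}(z')$. By (H1) and (11),
$$s'\phi_{l+1}(z)-s\phi_{l+1}(z')\ \ge\ s'G_{l+1}(R;z)-sG_{l+1}(R;z')=-(s-s')B_{l+1}(R).$$
With (12) and (10), this gives $D_l(z',z)\ge(s-s')\big(B_{l+1}(P)-B_{l+1}(R)\big)\ge0$.

*Proof of (c).* Let $R=P_{l-1}(z')$. By (H2) and (a) we have $R\subseteq P$, so $\gamma_{l-1+|R|}\ge\gamma_r$. By (H1) and (11),
$$\phi_{l-1}(z)-\phi_{l-1}(z')\ge-(s-s')B_l(R).$$
By (12), $s\phi_l(z')-s'\phi_l(z)=(s-s')B_l(P)$. Adding the two relations and using (10) gives
$$-D_{l-1}(z',z)\ge(s-s')\big(B_l(P)-B_l(R)\big)\ge0.\qquad∎$$

**Induction step.** Primes now denote the objects for $m-1$. Let $\pi'_l$ be the splice of item $m$ at $P_l(m)$. By (H1), its value exceeds that of $\pi_l$ by $\phi_l(m)$. This proves (H0). If $m=1$, then $\pi'_1$ is the required permutation.

Otherwise we define the new prefixes. The splice has two immediate properties.

- **(S1)** If $R\subseteq P_t(m)$ is a prefix of $\pi_t$, then $R$ is a prefix of $\pi'_t$, and $T'_t(R)=T_t(R)+\phi_t(m)$.
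- **(S2)** If $R\supseteq P_t(m)$ is a prefix of $\pi_{t+1}$, then $R\cup\{m\}$ is a prefix of $\pi'_t$, and $T'_t(R\cup\{m\})=s_mT_{t+1}(R)$.

Let $z\in Z'\subseteq Z$. Since $s_m\le s_z$, Lemma 1 applies with $w=m$.

*Case 1: $D_l(m,z)<0$.* Alternative (i) at index $l$ is excluded. So $I_r(m)<I_r(z)$ for $r=l+|P_l(z)|$, and
$$P_l(z)\subseteq P_l(m)\subseteq P_{l+1}(m).$$
Set $P'_l(z)=P_l(z)$. Then (H3) holds. By (S1) for $t=l,l+1$, this set is a common prefix of $\pi'_l$ and $\pi'_{l+1}$, and for all $w$,
$$G'_l(P'_l(z);w)=G_l(P_l(z);w)-\phi_l(m)+s_w\phi_{l+1}(m).$$
This lies below the first branch of (6) and equals it at $z$, where that branch is the larger one. So (H1) holds.

*Case 2: $D_l(m,z)\ge0$.* Alternative (ii) at index $l+1$ is excluded. So $I_r(m)\ge I_r(z)$ for $r=l+1+|P_{l+1}(z)|$, and
$$P_l(m)\subseteq P_{l+1}(m)\subseteq P_{l+1}(z),\qquad D_{l+1}(m,z)\ge0 .$$
Set $P'_l(z)=P_{l+1}(z)\cup\{m\}$. Then $l+|P'_l(z)|=r$, so (H3) holds. By (S2) for $t=l,l+1$, this set is a common prefix, and
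$$G'_l(P'_l(z);\cdot)=s_mG_{l+1}(P_{l+1}(z);\cdot).$$
This lies below the second branch of (6) and equals it at $z$, where that branch attains the maximum. So (H1) holds.

It remains to check (H2). We have just seen that Case 2 at $l$ forces Case 2 at $l+1$. The possible pairs of cases at $(l,l+1)$ are therefore $(1,1)$, $(1,2)$ and $(2,2)$. In each of them, $P'_l(z)\subseteq P'_{l+1}(z)$ follows from $P_l(z)\subseteq P_{l+1}(z)\subseteq P_{l+2}(z)$. This completes the induction.

**Equal $s_j$.** Take $Z=(0,\infty)\times\{s_1\}$. Only the case $s'=s$ of Lemma 1 occurs, and the monotonicity of $\gamma_l$ is never used. ∎

### A.4 Proof of Theorem 2

Write $q(S)=\prod_{j\in S}q_j$ and $o_j=p_j/q_j$. Given a page $\sigma$ with item set $S$, put
$$f^m_h=q(S\cap[m])\,\mathbf 1\{h=|S\cap[m]|\},\qquad g^m_h=f^{m-1}_h\mathbf 1\{m\in S\},\qquad y^m_j=p_j\mathcal E_j(\sigma|_{[m]}).$$
These values satisfy (7)–(9) for any numbering. So $\Pi^=\subseteq K^\uparrow\cap K^\downarrow$.

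For the converse, fix $v\in\mathbb R^n$. We show that on at least one of $K^\uparrow$ and $K^\downarrow$, the function $\sum_jv_jp_jx_j$ is bounded by its value at some page.

**Step 1: consequences of the constraints.** Take a solution for any numbering, and let $\zeta_m=\sum_hf^m_h$. Build a random set $S$ by scanning the items in order. Select item $m$ with probability $g^m_h/f^{m-1}_h$ when $h$ items have been selected so far. By induction,
$$f^m_h=\mathbb E\big[q(S\cap[m])\,\mathbf 1\{|S\cap[m]|=h\}\big].$$
All $q_j$ are positive, so states with $f^m_h=0$ have probability zero. Hence $|S|=k$ almost surely and $\zeta_m=\mathbb E\,q(S\cap[m])$. In particular $\zeta_m\ge q_m\zeta_{m-1}$.

For $V\subseteq[n]$, let
$$N_i=\zeta_i+\sum_{j\in[i]\setminus V}y^i_j=1-\sum_{j\in[i]\cap V}y^i_j .$$
If $i\in V$, the first expression gives $N_i\ge q_iN_{i-1}$. If $i\notin V$, the second gives $N_i\ge N_{i-1}$. Since $N_m\ge\zeta_m$, every initial segment $U=[m]$, including the empty one, satisfies
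$$1-\sum_{j\in V}p_jx_j\ \ge\ q(V\setminus U)\ \mathbb E\,q(S\cap U).\tag{13}$$
We also have $\sum_jp_jx_j=1-\mathbb E\,q(S)$.

**Step 2: an optimal page.** For $a\in\mathbb R^n$, $e\in\mathbb Z^n$ and any $M\le\min_j a_j$, define
$$J(a,e)=M\Big(1-\prod_jq_j^{e_j}\Big)+\int_M^\infty\Big(1-\prod_{j:\,a_j>t}q_j^{e_j}\Big)dt .$$
This does not depend on $M$. By induction on the number of items, $J(a,e)$ is obtained from $W=0$ by applying
$$W\leftarrow a_j+q_j^{e_j}(W-a_j)\tag{14}$$
to the items in nondecreasing order of $a_j$. Thus $J(v,\mathbf 1_S)$ is the objective value of the page that lists $S$ by decreasing $v_j$. Let $S^*$ maximize it over sets of size $k$.

Put $V_t=\{j:v_j>t\}$. Let $R$ be the increasing piecewise linear bijection of $\mathbb R$ with $R(t)=t\,q(S^*)$ for $t\le\min_j v_j$ and derivative $R'(t)=q(S^*\cap V_t)$. Put $u_j=R(v_j)$. A change of variables gives, for every set $S$,
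$$J(u,\mathbf 1_S-\mathbf 1_{S^*})=J(v,\mathbf 1_S)-J(v,\mathbf 1_{S^*}).$$

Apply this to the exchange of $j\in S^*$ for $i\notin S^*$. By (14), the left side equals $(p_iu_i-p_ju_j)/q_j$ if $u_i\le u_j$, and $q_i(o_iu_i-o_ju_j)$ otherwise. By optimality of $S^*$,
$$p_iu_i\le p_ju_j\quad\text{or}\quad o_iu_i\le o_ju_j\qquad(i\notin S^*,\ j\in S^*).\tag{15}$$

**Step 3: thresholds.** Let $d_{ij}=\min(p_i/p_j,\ o_i/o_j)$. As $p_j$ grows, both $d_{ij}$ and $p_jd_{ij}=\min(p_i,o_iq_j)$ are nonincreasing, while $o_jd_{ij}=\min(p_i/q_j,o_i)$ is nondecreasing.

- If $u_j\ge0$ for all $j\in S^*$, use the numbering of $K^\uparrow$. For every $j$, let $\theta_j$ be the largest of $0$ and the numbers $u_id_{ij}$ with $i\notin S^*$ and $u_i>0$.
- Otherwise use the numbering of $K^\downarrow$. For every $i$, let $\theta_i$ be the smallest of the numbers $u_jd_{ji}$ with $j\in S^*$ and $u_j<0$.

In both cases, (15) and $d_{ii}=1$ give
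$$\theta_j\le u_j\quad(j\in S^*),\qquad\theta_i\ge u_i\quad(i\notin S^*).\tag{16}$$
Along the chosen numbering, $\theta_j$ and $p_j\theta_j$ are nonincreasing, and $o_j\theta_j$ is nondecreasing.

For an integer $h$, put $b_j(h)=\theta_j(1-q_j^h)$. Then $b_j(0)=0$ and
$$b_j(h)=\begin{cases}p_j\theta_j\,(1+q_j+\dots+q_j^{h-1}),&h>0,\\ -o_j\theta_j\,(1+q_j^{-1}+\dots+q_j^{h+1}),&h<0.\end{cases}$$
With the first numbering, $\theta_j\ge0$ and $q_j$ is nonincreasing. With the second, $\theta_j<0$ and $q_j$ is nondecreasing. Either way, $b_j(h)$ is nonincreasing in $j$ for every $h$.

Now compute $J(\theta,e)$ by (14), in the order $j=n,\dots,1$. Step $j$ is an increasing map that sends $b_j(h)$ to $b_j(h+e_j)$. By induction, $W\le b_j(e_j+\dots+e_n)$ after step $j$. Hence
$$J(\theta,e)\le0\qquad\text{whenever }\textstyle\sum_je_j=0.\tag{17}$$

**Step 4: the bound.** Let $x$ be feasible for the chosen numbering, and let $S$ be the random set of Step 1. The set $U_t=\{j:\theta_j>R(t)\}$ is an initial segment. By (16), $S^*\cap V_t$ is the disjoint union of $S^*\cap U_t$ and $V_t\setminus U_t$.

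Choose $M\le\min_j v_j$ with $R(M)\le\min_j\theta_j$. We have
$$\sum_jv_jp_jx_j=M\sum_jp_jx_j+\int_M^\infty\sum_{j\in V_t}p_jx_j\,dt .$$
Apply (13) with $V=V_t$ and $U=U_t$, and subtract $J(v,\mathbf 1_{S^*})$. This gives
$$\sum_jv_jp_jx_j-J(v,\mathbf 1_{S^*})\le\mathbb E\left[R(M)\Big(1-\frac{q(S)}{q(S^*)}\Big)+\int_M^\infty\Big(1-\frac{q(S\cap U_t)}{q(S^*\cap U_t)}\Big)R'(t)\,dt\right].$$
The right side equals $\mathbb E\,J(\theta,\mathbf 1_S-\mathbf 1_{S^*})$. Since $|S|=|S^*|=k$, it is nonpositive by (17). ∎

### A.5 Proof of Theorem 3

We use three known facts.

- If a polytope has a formulation with $r$ inequalities, then any matrix of slacks of valid inequalities at points of the polytope has nonnegative rank at most $r+1$ ([19]; see [9, Fact 2]).
- There is a family of bounded-degree graphs $(V,E)$ whose stable set polytopes have facet–vertex slack matrices of nonnegative rank $2^{\Omega(|V|/\log|V|)}$ [9, Theorem 1].
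- The matrices of a given shape with nonnegative rank at most $r$ form a closed set. Indeed, the factors of a convergent sequence can be normalized to stay bounded.

We obtain the slack matrix of such a graph as a limit of slack matrices of expohedra.

**The instance.** Give the edges and vertices the labels $1,\dots,N$, edges first. Put $\nu_e=1$ for edge labels and $\nu_e=2$ for vertex labels. For each vertex $i$ in increasing order, write down $i$, then the edges at $i$, then $i$ again.

This assigns a label $e(t)$ to each of $n=2N=\Theta(|V|)$ ranks. Each label $e$ occupies two ranks $t_e<t'_e$. Define, backwards from $t=n$,
$$\Lambda_t=\sum_{u>t}\lambda_u,\qquad\lambda_t=e(t)\,\big(\nu_{e(t)}+\Lambda_t\big).$$
The profile is strictly decreasing. Normalizing it to $\lambda_1=1$ only rescales the polytopes.

For each label $e$ there are two items $(e,\pm)$, with parameters $a=e-\frac12\pm\frac14$ and relevances $\varepsilon a$. Let $w(a)=\int_0^a d\tau/\lceil\tau\rceil$. We consider objectives
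$$c_{(e,\pm)}=1+\varepsilon w(a)\pm\varepsilon^2\mu_e,\qquad\mu\in\mathbb R^N.$$
For small $\varepsilon$ they are positive, so their maxima over $\Pi$ and $\Pi^=$ agree.

Put $L_u(a)=\lambda_uw(a)-\Lambda_ua$. Suppose a permutation has at rank $t$ an item with parameter $a_t$, whose weight has $\varepsilon^2$-coefficient $m_t$. Expanding (1), its value is
$$\Lambda_0+\varepsilon\sum_uL_u(a_u)+\varepsilon^2\Big(\sum_u\lambda_um_u-\sum_{t<u}a_tL_u(a_u)\Big)+O(\varepsilon^3).\tag{18}$$

**First order.** On the interval $(f-1,f)$, the slope of $L_u$ is $\lambda_u/f-\Lambda_u$. It exceeds $\nu_f$ if $f<e(u)$, equals $\nu_f$ if $f=e(u)$, and is less than $\nu_f$ if $f>e(u)$. So
$$L_u(a)-\int_0^a\nu_{\lceil\tau\rceil}\,d\tau$$
is maximal exactly on $[e(u)-1,e(u)]$. The sum of the subtracted integrals over all items does not depend on the permutation.

Hence the first-order term of (18) is maximized exactly by the permutations $\pi_\xi$, for $\xi\in\{\pm1\}^N$, that put $(e,\xi_e)$ at rank $t_e$ and $(e,-\xi_e)$ at rank $t'_e$.

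**Second order.** Let $X_t$ be the sign of the item at rank $t$ in $\pi_\xi$. Up to additive constants, $a_t=X_t/4$ and $L_u(a_u)=\nu_{e(u)}X_u/4$. The second-order term is therefore an affine function of $\xi$ plus
$$-\tfrac1{16}\sum_{t<u}\nu_{e(u)}X_tX_u .$$

Since $\sum_tX_t=0$, the sum $\sum_{t<u}X_tX_u$ is constant, and we may replace $\nu$ by $\nu-1$. Only the ranks $u$ with vertex labels then remain. Vertex $i$ contributes $\frac1{16}\xi_i\big(\xi_i+\sum_{t_i<t<t'_i}X_t\big)$. Up to a constant, the total is
$$\tfrac1{16}\sum_{e=\{i<j\}\in E}\xi_e(\xi_i-\xi_j).$$

The affine part depends on $\mu$ through $\sum_e\mu_e(\lambda_{t_e}-\lambda_{t'_e})\xi_e$. We can therefore give it any linear coefficients we wish.

**The limit.** Write $\chi_i=(1+\xi_i)/2$ for each vertex $i$. For each facet inequality $d^\top\chi\le\delta$ of the stable set polytope, choose $\mu$ so that the second-order term is, up to a constant,
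$$\tfrac18\Big[\eta\,d^\top\chi+\sum_{e=\{i<j\}\in E}\big(\xi_e(\chi_i-\chi_j)-\chi_i-\chi_j\big)\Big].$$
Each edge term is nonpositive. It equals $-2$ if $\chi_i=\chi_j=1$, and otherwise a suitable $\xi_e$ makes it zero. For a small fixed $\eta>0$, the maximum of the bracket is thus $\eta\delta$.

For each stable set $\chi$, fix an extension $\xi$ that makes all edge terms zero. This choice does not depend on the facet. By (18),
$$\frac8{\eta\varepsilon^2}\Big(\max_{x\in\Pi}c^\top x-c^\top\mathcal E(\pi_\xi)\Big)\longrightarrow\delta-d^\top\chi\qquad(\varepsilon\to0).$$

For each small $\varepsilon$, the left sides are slacks of valid inequalities at points of a single polytope $\Pi$, and also of $\Pi^=$. The right sides form the slack matrix of the stable set polytope. The three facts above give the theorem for all sufficiently small $\varepsilon$. ∎

## Appendix B: Click Models

Theorems 1 and 2 use the relevances only through the numbers $s_j$. They therefore apply to any model of the form (1) that meets their assumptions, once the items are numbered by decreasing $s_j$.

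In the Cascade Model, the Simplified DBN, the Click Chain Model, and the Dependent Click Model with a single continuation parameter [7], the probability of continuing after an item depends only on that item (see [13, Appendix B]). Taking $s_j$ to be this probability and $\lambda_1=\dots=\lambda_k=1$ puts each of them under Theorem 1, for any cutoff. They fall under Theorem 2 when these probabilities lie in $(0,1)$.

The User Browsing Model and the Dependent Click Model with rank-dependent continuation are not of the form (1) in general, and are not covered.
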